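# On the Effect of the Factorization on the Speed of Factorized Distribution Algorithms With Infinite Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We compare the factorized distribution algorithm (FDA) with the exact algorithm that reproduces the parent distribution, for infinite populations and additively decomposable functions on a box in $R^n$. Under proportional selection, we prove two results. 1) If the function and the positive initial density are smooth, and the global maximum is unique, interior and nondegenerate, then FDA reaches error $\epsilon$ earlier than the exact algorithm by $(N/n)\ln(1/\epsilon)+O(1)$ generations, where $N$ is the number of edges missing from the graph of its model. 2) The product of the mean fitnesses of FDA is at least that of the exact algorithm, at all times and for all admissible functions and factorized initial densities, if and only if this graph has no induced path on four vertices. The first result is extended to nondegenerate boundary maxima and to other smooth selection weights, for which the effect can change sign. It can fail when the maximum is not unique.**

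***Index Terms*—Convergence speed, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), minimum fill-in.**

## I. Introduction

An estimation of distribution algorithm (EDA) repeatedly selects parents from a population, fits a probability model to them, and samples the next population from the model. We call an EDA *exact* if its model equals the parent distribution. This is unaffordable in high dimensions. The factorized distribution algorithm (FDA) [2] keeps only the marginals suggested by an additive decomposition of the objective function.

Zhang and Mühlenbein [1] proved that, with infinite populations and proportional selection, both algorithms drive the mean objective value to the global maximum. They noted that the model of FDA differs from the parent distribution, and that one function can admit several factorizations. Their theorems contain no rates, and so do not distinguish among these algorithms.

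Under Boltzmann selection there is nothing to distinguish, since a factorized density stays factorized [2]. For other schemes, convergence times have been studied for separable functions [3], global convergence under truncation selection for a class of decomposable functions [4], and stability of fixed points under tournament selection [5]. Runtime analyses mostly concern univariate models on bit strings [6]. Reward-weighted regression, a related update for Markov decision processes, converges globally [7], and iteration bounds for finite processes have recently been obtained [8]. In population genetics, it is classical that the sign of epistasis determines whether recombination speeds up or slows down selection at two loci [9], [10]; see also [11]. We know of no result that determines how the speed of FDA depends on the choice among valid overlapping factorizations.

This paper asks that question: *how many generations are lost or gained by leaving a dependence out of the model?* One might expect the exact EDA to be the fastest, since FDA approximates it. For a smooth problem with a unique nondegenerate interior maximum $G^*$, the opposite is true. We prove that FDA with proportional selection reaches error $\epsilon$ after

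$$\frac{nG^*}{2\epsilon}-\frac Nn\ln\frac1\epsilon+O(1)$$

generations, where $N$ is the number of pairs of variables that occur together in no marginal of the model. The exact EDA has $N=0$. The gain is a second-order term, and its coefficient depends neither on the Hessian nor on the initial density. Every omitted edge is worth the same amount, so the asymptotically best factorizations are given by the triangulations of minimum fill-in. We also determine the graphs for which a cumulative form of this advantage holds at every generation, without smoothness.

Section II describes the models. Section III shows that the two algorithms have errors of the same order on Hölder continuous functions. Section IV proves the expansion above in a more general form. Section V gives the comparison at every generation and two limiting examples. Section VI concludes.

## II. Models of FDA and the Exact EDA

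The problem is

$$\max f(x),\qquad x\in D \tag{1}$$

where $D\subset R^n$ is a compact box with nonempty interior, and $f$ is positive, continuous and nonconstant, with maximum $G^*$.

### A. Factorization Model

Let $d_1,\dots,d_m$ cover $\{1,\dots,n\}$ and be the nodes of a *junction tree*, that is, a tree in which the nodes containing any given index form a subtree. We assume that

$$f(x)=\sum_{i=1}^m f_i(x_{d_i}) \tag{2}$$

with continuous $f_i$. This includes the canonical forms of [1].

The intersections of adjacent nodes are the *separators*. In $\sum_c$ and $\prod_c$, the set $c$ runs over the $m$ nodes, with sign $\sigma_c=1$, and the $m-1$ separators, with sign $\sigma_c=-1$. A subtree has one more node than it has edges. Hence, for every nonempty index set $J$,

$$\sum_{c\supset J}\sigma_c=\begin{cases}1,&\text{if $J$ lies in some }d_i\\0,&\text{otherwise.}\end{cases} \tag{3}$$

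The *model graph* $\mathcal G$ joins two indices if they lie in a common $d_i$. It is chordal, and every chordal graph arises in this way from its maximal cliques. For a positive density $p$, let

$$\mathcal Pp(x)=\prod_c p(x_c)^{\sigma_c}. \tag{4}$$

It is standard [12] that $\mathcal Pp$ is the unique density that is Markov with respect to $\mathcal G$ and has the same clique marginals as $p$. In particular, $\mathcal P$ depends only on $\mathcal G$. We call $p$ *factorized* if $\mathcal Pp=p$. The variables on the two sides of a separator are then independent given the separator.

### B. Selection Model

The parent density is

$$p^s(x)\propto\varphi(f(x))\,p(x) \tag{5}$$

where $\varphi$ is $C^3$ on the range of $f$, with $\varphi>0$ and $\varphi'>0$. Define

$$\gamma=(\ln\varphi)'(G^*),\qquad \kappa=-\gamma^{-2}(\ln\varphi)''(G^*). \tag{6}$$

Proportional selection, $\varphi(y)=y$, has $\gamma=1/G^*$ and $\kappa=1$. Boltzmann selection has $\kappa=0$. Selection inversely proportional to a positive cost $C-f$ has $\kappa=-1$.

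We work with the normalized loss and weight

$$q=\gamma(G^*-f),\qquad w(y)=\varphi(G^*-y/\gamma)/\varphi(G^*).$$

There are constants $0<\theta\le\theta'$ such that, on $[0,\max q]$,

$$\theta\le-(\ln w)'\le\theta',\qquad w(y)=1-y+\tfrac{1-\kappa}2y^2+O(y^3). \tag{7}$$

### C. The Two Algorithms

FDA starts from a positive continuous density $p_0$ and iterates

$$p_{t+1}=\mathcal Pp_t^s.$$

Thus $p_t$ is factorized for $t\ge1$. Its mean objective value is $E(t)=\int fp_t\,dx$. The exact EDA is the case $m=1$. Its density is $\bar p_t\propto\varphi(f)^tp_0$, and its mean objective value is denoted by $\bar E(t)$.

## III. Comparison at First Order

Write $\langle X\rangle_c$ for the conditional expectation of $X$ given $x_c$ under $p_t$. Let $q_c(x_c)$ be the minimum of $q$ with $x_c$ fixed.

Below, $C$ and $K$ are constants and $L_t$ is a quantity of the form $K(\ln(t+2))^K$. They may change from line to line. The constants may depend on the problem, the factorization, $\varphi$ and $p_0$, but not on $x$ or $t$.

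*Lemma 1:* For $t\ge1$, we have $p_t\propto\exp(-tq+R_t)$, where $R_1=\ln p_1+q$ and

$$R_{t+1}=R_t+\sum_c\sigma_c\rho_{c,t},\qquad \rho_{c,t}=\ln\langle w(q)\rangle_c+\langle q\rangle_c. \tag{8}$$

*Proof:* Since $p_t^s(x_c)\propto p_t(x_c)\langle w(q)\rangle_c$, (4) gives

$$p_{t+1}\propto p_t\prod_c\langle w(q)\rangle_c^{\sigma_c}.$$

It remains to show that $\sum_c\sigma_c\langle q\rangle_c=q$. Let $X$ be a function of $x_{d_k}$, and root the tree at $d_k$. If $d_i$ is another node and $a$ is the separator between $d_i$ and its parent, then $\langle X\rangle_{d_i}=\langle X\rangle_a$ by conditional independence. All terms of $\sum_c\sigma_c\langle X\rangle_c$ therefore cancel except $\langle X\rangle_{d_k}=X$. By (2), $q$ is a sum of such functions. ■

The next lemma holds uniformly in $x_c$, even for values that are very unlikely under $p_t$.

*Lemma 2:* Let $f$ be Hölder continuous. Let $c$ be a node, a separator or the empty set, and put $\xi=q-q_c$. Then, for $t\ge1$,

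$$p_t(x\mid x_c)\le\exp(L_t-\theta t\xi) \tag{9}$$

and, for each fixed $K$,

$$\big\langle(1+t\xi)^Ke^{\sqrt t\,\xi}\big\rangle_c\le L_t. \tag{10}$$

*Proof:* We first note that (9) implies (10). Where $\theta t\xi\le4L_t$, the integrand of (10) is bounded by a power of $\ln(t+2)$, up to a constant. Elsewhere the density is at most $e^{-3\theta t\xi/4}$, so its product with the integrand is bounded. The domain has finite volume, and (10) follows. By the same splitting, a function $\ell\ge0$ has mean at most $L_t/t$ under a density bounded by $\exp(L_t-\theta t\ell)$.

To prove (9), root the tree at any node. Let $a(i)$ be the separator between $d_i$ and its parent, empty for the root. Put

$$\ell_i=q_{d_i}-q_{a(i)}\ge0.$$

Then $q=\sum_i\ell_i$. To see this, write $q=\sum_iq^{(i)}(x_{d_i})$, and let $J_i$ be the minimum, with $x_{a(i)}$ fixed, of the sum of the terms in the subtree at $i$. We have $\ell_i=q^{(i)}+\sum_{j\text{ child of }i}J_j-J_i$. The sum telescopes, and $J_{\rm root}=0$.

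We show by induction from the leaves that

$$p_t(x_{d_i}\mid x_{a(i)})\le\exp(L_t-\theta t\ell_i). \tag{11}$$

Write $q=Y+\ell_i+Z$, where $Z$ is the sum of the $\ell_j$ over the proper descendants of $i$. The induction hypothesis gives $\langle Z\rangle_{d_i}\le L_t/t$. Given $x_{a(i)}$, the function $Y$ is independent of the variables in the subtree at $i$. By (7) and Jensen's inequality,

$$e^{-\theta'\ell_i-L_t/t}\le\frac{\langle w(q)\rangle_{d_i}}{\langle w(Y)\rangle_{a(i)}}\le e^{-\theta\ell_i}. \tag{12}$$

For fixed $x_{a(i)}$, the left side of (11) is proportional to $p_1(x_{d_i}\mid x_{a(i)})$ times the product of the ratios (12) at times $1,\dots,t-1$. This expression is at most $Ce^{-\theta t\ell_i}$, and it is at least $e^{-L_t}$ on $\{\ell_i\le1/t\}$.

As a function of $x_{d_i\setminus a(i)}$, $\ell_i$ has a zero and is Hölder continuous, uniformly in $x_{a(i)}$. So $\{\ell_i\le1/t\}$ has volume at least $t^{-K}/C$. The normalizing integral is therefore at least $e^{-L_t}$, which proves (11).

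Multiplying (11) over all nodes gives (9) for the empty set. Omitting the root gives (9) when $c$ is the root, which was arbitrary. For a separator $c=d_i\cap d_j$, write $p_t(x\mid x_c)=p_t(x\mid x_{d_i})p_t(x_{d_i}\mid x_c)$, and bound the last factor by (11) with root $d_j$. ■

*Theorem 3:* Let $f$ be Hölder continuous. There is a positive continuous density $\tilde p_0$ such that the exact EDA started from $\tilde p_0$, with densities $\tilde p_t$ and means $\tilde E(t)$, satisfies

$$\int_D|p_t-\tilde p_t|\,dx\to0,\qquad\frac{G^*-E(t)}{G^*-\tilde E(t)}\to1. \tag{13}$$

In particular, $G^*-E(t)$ and $G^*-\bar E(t)$ are within constant factors of each other.

*Proof:* By (7) and (10), $|\rho_{c,t}|\le C\langle q^2\rangle_c\le Cq^2+L_t/t^2$. Hence

$$|R_t-R_T|\le Ctq^2+L_T/T,\qquad t\ge T. \tag{14}$$

So $R_t$ converges uniformly on the compact set $\{q=0\}$. Extend the limit to a continuous function $R$ on $D$, and take $\tilde p_0\propto e^R$.

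Let $U_t=\{q\le t^{-2/3}\}$. For fixed $T$, (14) and the continuity of $R_T-R$ give

$$\limsup_{t\to\infty}\ \sup_{U_t}|R_t-R|\le2L_T/T.$$

Since $T$ is arbitrary, this limit is zero. Also, $w(q)^t=e^{-tq+o(1)}$ uniformly on $U_t$. By (9), applied also with $m=1$, both $p_t$ and $\tilde p_t$ have mass at most $\exp(L_t-\theta t^{1/3})$ outside $U_t$. Thus $p_t/\tilde p_t\to1$ uniformly on $U_t$, which gives the first limit.

For large $t$, the set $\{1/(2t)\le q\le2/t\}$ has volume at least $t^{-K}$, and $\tilde p_t\ge1/C$ there. So $G^*-\tilde E(t)$ is at least a fixed power of $1/t$, and the mass outside $U_t$ does not affect the second limit. The last assertion holds because $\tilde p_0/p_0$ is bounded above and away from zero. ■

The exact EDA was studied in [13], and limits of densities such as $\tilde p_t$ are described by Laplace's method [14]. Theorem 3 makes this theory applicable to FDA.

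## IV. Convergence Speed at a Nondegenerate Maximum

*Definition 4:* The problem is *regular* if $f\in C^4(D)$, $p_0\in C^2(D)$, and the following hold.

a) $f$ has a unique global maximizer $x^*$.

b) $\partial_kf(x^*)\ne0$ for $k\in B$, where $B$ is the set of coordinates in which $x^*$ lies at an endpoint.

c) The Hessian of $f$ at $x^*$, restricted to the set $F$ of the other coordinates, is negative definite.

Either $B$ or $F$ may be empty. Put $\omega_k=1/2$ for $k\in F$ and $\omega_k=1$ for $k\in B$, and define

$$\lambda=\sum_k\omega_k,\qquad\Lambda=2\sum_{k<l,\ \{k,l\}\notin\mathcal G}\omega_k\omega_l. \tag{15}$$

We also write $\omega(c)=\sum_{k\in c}\omega_k$ and $\lambda_c=\lambda-\omega(c)$. Throughout this section, the problem is regular.

### A. Local Model and Derivative Bounds

Translate and reflect the coordinates so that $x^*=0$ and $D\subset\mathcal K=R^F\times[0,\infty)^B$. Put $\|x\|=|x_F|+|x_B|^{1/2}$. Then $\|x\|^2/C\le q\le C\|x\|^2$ on $D$, and

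$$q=Q+P+O(\|x\|^4),\qquad Q(x)=\tfrac12x_F^THx_F+\sum_{k\in B}h_kx_k. \tag{16}$$

Here $H$ is positive definite and $h_k>0$. The polynomial $P$ consists of terms cubic in $x_F$ and terms bilinear in $(x_F,x_B)$, so it is odd in $x_F$.

Let $Q_c$ be the minimum of $Q$ over $\mathcal K$ with $x_c$ fixed. It has the same form as $Q$, in the variables $x_c$. The density proportional to $e^{-tQ}$ on $\mathcal K$ is a product of a Gaussian density and exponential densities. Under it, $tQ_c$ is gamma distributed with shape $\omega(c)$, and $t(Q-Q_c)$ is independent of $x_c$ and gamma distributed with shape $\lambda_c$. (Shape zero means the constant zero.) Marking its conditional expectations by a circle, we have

$$\langle Q\rangle_c^\circ=Q_c+\frac{\lambda_c}t,\qquad\langle Q^2\rangle^\circ_c=\Big(Q_c+\frac{\lambda_c}t\Big)^2+\frac{\lambda_c}{t^2}. \tag{17}$$

The population at time $t$ occupies a much smaller region than most of the scales on which the terms $\rho_{c,s}$, $s<t$, were formed. We therefore need their derivatives.

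The *admissible derivatives* are the following:

- the identity, of degree 0;
- $\partial_k$ for $k\in F$, of degree 1;
- $\partial_k\partial_l$ for $k,l\in F$, and $\partial_k$ for $k\in B$, of degree 2.

For a sequence of continuous functions on $D$, write $X_t=\tilde O(t^{-a})$ if, for some $K$ and $L_t$,

$$|X_t|\le t^{-a}L_t(1+tq)^Ke^{L_tq}\quad\text{on }D,\ \text{for all }t\ge1. \tag{18}$$

Such bounds can be multiplied. They are also preserved by $\langle\cdot\rangle_c$. This follows from (10), from $q_c\le q$, and from

$$(1+tq)^Ke^{bq}\le(1+tq_c)^Ke^{bq_c}\,(1+t\xi)^Ke^{\sqrt t\,\xi},\qquad0\le b\le\sqrt t. \tag{19}$$

We say that $X_t$ has *order* $a$ if $\partial X_t=\tilde O(t^{-a+\deg(\partial)/2})$ for every admissible $\partial$. Orders add under multiplication. By Taylor's theorem, $q$, $Q$ and $Q_c$ have order 1, and $q-Q$ has order $3/2$. By the chain rule, if $X_t$ has order 1, $j\ge2$, and $g^{(i)}(y)=O(|y|^{j-i})$ for $i=0,1,2$ on the range of $X_t$, then $g(X_t)$ has order $j$.

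Put $S=-tq+R_t$. For $k,l\in c$, differentiation under the integral gives

$$\begin{aligned}\partial_k\langle X\rangle_c={}&\langle\partial_kX\rangle_c+\langle X;\partial_kS\rangle_c\\ \partial_k\partial_l\langle X\rangle_c={}&\langle\partial_k\partial_lX\rangle_c+\langle\partial_kX;\partial_lS\rangle_c+\langle\partial_lX;\partial_kS\rangle_c\\&+\langle X;\partial_k\partial_lS\rangle_c+\langle X;\partial_kS;\partial_lS\rangle_c\end{aligned} \tag{20}$$

where semicolons denote conditional covariances and third mixed central moments. Derivatives in variables outside $c$ vanish.

*Lemma 5:* $\partial R_t=\tilde O(1)$ for every admissible $\partial$ other than the identity. Consequently, $\langle\cdot\rangle_c$ preserves orders.

*Proof:* Let $u=w(q)-1+q$, which has order 2. Let $W=\langle w(q)\rangle_c$, which is bounded away from zero and satisfies $1-W=\tilde O(1/t)$. From (8),

$$\begin{aligned}\partial_k\rho_{c,t}&=\frac{\partial_k\langle u\rangle_c-(1-W)\partial_k\langle q\rangle_c}W\\ \partial_k\partial_l\rho_{c,t}&=\frac{\partial_k\partial_l\langle u\rangle_c-(1-W)\partial_k\partial_l\langle q\rangle_c}W-\frac{\partial_kW\,\partial_lW}{W^2}.\end{aligned} \tag{21}$$

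Define

$$\mathcal T_cX=\frac{\langle u;X\rangle_c-(1-W)\langle q;X\rangle_c}W.$$

First let $X_t=\partial_kR_t$, for any $k$. Insert (20) into (21), and use $\partial_kS=-t\partial_kq+X_t$. The terms not containing $X_t$ are $\tilde O(t^{-2+\deg(\partial_k)/2})$. Hence, for some fixed $K$,

$$|X_{t+1}|\le|X_t|+\sum_c|\mathcal T_cX_t|+\frac{L_t}t(1+tq)^Ke^{L_tq}. \tag{22}$$

We show that (22) implies $X_t=\tilde O(1)$. A conditional covariance is unchanged when a function of $x_c$ is subtracted from one argument. In $\mathcal T_c$, we may therefore replace $q$ by $\xi$, and $u$ by $u-(w(q_c)-1+q_c)$, whose modulus is at most $C\xi(q_c+\xi)$. Also, $0\le1-W\le C(q_c+\langle\xi\rangle_c)$.

Suppose that $|X|\le M(1+tq)^Ke^{bq}$ with $0\le b\le\sqrt t$. Then (10) and (19) give

$$\sum_c|\mathcal T_cX|\le\frac{L_t}t\Big(q+\frac1t\Big)M(1+tq)^Ke^{bq} \tag{23}$$

where $L_t$ does not depend on $M$ or $b$.

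Fix one increasing sequence $L_t$ valid in both (22) and (23). Put $b_t=L_t+\sum_{s<t}L_s/s$, and choose $t_0$ such that $b_t\le\sqrt t$ for $t\ge t_0$. Since

$$1+\frac{L_t}t\Big(q+\frac1t\Big)\le\Big(1+\frac{L_t}{t^2}\Big)e^{L_tq/t}$$

induction gives $|X_t|\le M_t(1+tq)^Ke^{b_tq}$ for $t\ge t_0$, where

$$M_{t_0}=\max|X_{t_0}|,\qquad M_{t+1}=(1+L_t/t^2)M_t+L_t/t.$$

As $\sum L_t/t^2<\infty$, both $M_t$ and $b_t$ grow at most as powers of $\ln t$. Thus $X_t=\tilde O(1)$.

For $k\in F$, we now know that $\partial_kS=\tilde O(t^{1/2})$, and hence $\partial_kW=\tilde O(t^{-1/2})$. Take $X_t=\partial_k\partial_lR_t$ with $k,l\in F$. Inserting (20) into the second line of (21), we find that every term other than $\mathcal T_cX_t$ is $\tilde O(1/t)$. So (22) holds again, with new constants, and $X_t=\tilde O(1)$.

We conclude that $\partial S=\tilde O(t^{\deg(\partial)/2})$ for every admissible $\partial$ other than the identity. The last assertion now follows from (20). ■

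### B. The Two-Term Expansion

Define

$$r(x)=\sum_c\sigma_c\lambda_cQ_c(x_c).$$

*Lemma 6:* There are a bounded sequence of vectors $\beta_t$ and a constant $K$ such that, uniformly for $x\in D$ with $\|x\|^2\le t^{-1/2}$,

$$R_t(x)=R_t(0)+\beta_t\cdot x_F-\kappa\,r(x)\ln t+O\big(\|x\|^2(1+t\|x\|^2)^K\big). \tag{24}$$

*Proof:* Expand $w$ and the logarithm in (8) to second order. By Lemma 5 and the rules for orders,

$$\rho_{c,t}=\tfrac{1-\kappa}2\langle q^2\rangle_c-\tfrac12\langle q\rangle_c^2+(\text{a term of order }3). \tag{25}$$

We claim that

$$\langle q^j\rangle_c-\langle Q^j\rangle_c^\circ\ \text{ has order }j+\tfrac14,\qquad j=1,2. \tag{26}$$

The function $q^j-Q^j$ has order $j+1/2$. Integrating $\nabla R_t$ along the segment from $0$ to $x$ gives $R_t-R_t(0)=\tilde O(t^{-1/2})$. Together with Lemma 5, this shows that

$$\Delta=S+tQ-R_t(0)=-t(q-Q)+R_t-R_t(0)$$

has order $1/2$.

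Choose $\eta>0$ so small that, on

$$\Omega_t=\{y\in\mathcal K:t\|y\|^2\le t^{2\eta}\}$$

the factor $L_t(1+tq)^Ke^{L_tq}$ is $O(t^{1/16})$ in each of the finitely many bounds (18) for $q^j$, $Q^j$, $q^j-Q^j$, $\Delta$ and their admissible derivatives. For large $t$, we have $\Omega_t\subset D$.

**Case A:** $t\|x\|^2>t^\eta$.

Both terms in (26) have order $j$. The additional factor $t^{-1/4}$ is obtained by increasing $K$ in (18) by $1/(4\eta)$.

**Case B:** $t\|x\|^2\le t^\eta$.

Compute an admissible derivative $\partial$ of both terms by (20), with $-tQ$ in place of $S$ for the second term. Expand the central moments into products of conditional expectations. Each product contains at most three factors inside its expectations: one admissible derivative of $q^j$ or $Q^j$, and at most two derivatives of $S$ or $-tQ$.

At points outside $\Omega_t$ with the given value of $x_c$, both $t(q-q_c)$ and $t(Q-Q_c)$ exceed $t^{2\eta}/C$ for large $t$. The integrands are at most $e^{L_t}$ for the first term and are polynomials for the second. By (9) and the gamma law, conditioning all the expectations on $\Omega_t$ changes them by less than any power of $1/t$.

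On $\Omega_t$, we have $\Delta=O(t^{-1/2+1/16})$. So the ratio of the two conditional densities is $1+O(t^{-1/2+1/16})$. Now replace the density and the factors one at a time by their counterparts. Each difference gains $t^{-1/2}$, and at most four factors $t^{1/16}$ are lost. The total error is $O(t^{-j+\deg(\partial)/2-1/4})$. This proves (26).

Substituting (17) and (26) into (25) gives

$$\rho_{c,t}=-\frac\kappa2Q_c^2-\frac{\kappa\lambda_c}tQ_c+(\text{a constant depending on }t)+(\text{a term of order }9/4).$$

We sum this in (8). Up to an additive constant,

$$R_t=-\frac\kappa2(t-1)\sum_c\sigma_cQ_c^2-\kappa r\sum_{s=1}^{t-1}\frac1s+V_t \tag{27}$$

where $V_t$ is $R_1$ plus the accumulated terms of order $9/4$. Every admissible derivative of the term from time $s$ is $\tilde O(s^{-5/4})$, and $\sum L_ss^{-5/4}<\infty$. Hence

$$|\partial V_t|\le C(1+tq)^Ke^{L_tq}.$$

The exponential factor is bounded when $\|x\|^2\le t^{-1/2}$. Apply the mean value theorem in $x_B$, and then Taylor's theorem in $x_F$ at $x_B=0$. This gives

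$$V_t(x)=V_t(0)+\beta_t\cdot x_F+O\big(\|x\|^2(1+t\|x\|^2)^K\big)$$

with $\beta_t$ bounded. Finally, $Q_c$ and $r$ are $O(\|x\|^2)$, and the harmonic sum is $\ln t+O(1)$. So (27) yields (24). ■

We can now prove the main result.

*Theorem 7:* For a regular problem, FDA with the selection (5) satisfies

$$G^*-E(t)=\frac1\gamma\left[\frac\lambda t-\kappa\Lambda\frac{\ln t}{t^2}\right]+O(t^{-2}). \tag{28}$$

As $\epsilon\to0$, the first generation $T(\epsilon)$ with $G^*-E(t)\le\epsilon$ is

$$T(\epsilon)=\frac\lambda{\gamma\epsilon}-\frac{\kappa\Lambda}\lambda\ln\frac1\epsilon+O(1). \tag{29}$$

*Proof:* Put $x_F=z_F/\sqrt t$ and $x_B=z_B/t$. By (9), we may restrict all integrals to $\|z\|\le t^\eta$, for any small fixed $\eta>0$, with an error smaller than any power of $1/t$. By (16),

$$tq=Q(z)+t^{-1/2}P(z)+O(t^{-1}\|z\|^4).$$

By Lemma 6, if $\eta$ is small enough, the density of $z$ on this region is proportional to

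$$e^{-Q(z)}\left[1+\frac{\beta_t\cdot z_F-P(z)}{\sqrt t}-\kappa\frac{\ln t}t\,r(z)+O\Big(\frac{(1+\|z\|)^K}t\Big)\right].$$

The terms of size $t^{-1/2}$ are odd in $z_F$ and integrate to zero. Therefore

$$t\gamma(G^*-E(t))=\lambda-\kappa\frac{\ln t}t\operatorname{Cov}(Q,r)+O(1/t) \tag{30}$$

where the covariance is taken under the density proportional to $e^{-Q}$ on $\mathcal K$.

Since $Q-Q_c$ is independent of $Q_c$, we have $\operatorname{Cov}(Q,Q_c)=\operatorname{Var}(Q_c)=\omega(c)$. Applying (3) to singletons and pairs gives

$$\operatorname{Cov}(Q,r)=\sum_c\sigma_c(\lambda-\omega(c))\omega(c)=\lambda^2-\sum_{k,l}\omega_k\omega_l\sum_{c\supset\{k,l\}}\sigma_c=\Lambda.$$

This proves (28). Taking reciprocals,

$$\frac\lambda{\gamma(G^*-E(t))}=t+\frac{\kappa\Lambda}\lambda\ln t+O(1).$$

Since $E(t)<G^*$ for all $t$, we have $T(\epsilon)\to\infty$. Evaluating the last formula at $T(\epsilon)-1$ and $T(\epsilon)$ gives (29). ■

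At an interior maximum, $\lambda=n/2$ and $\Lambda=N/2$, where $N$ is the number of edges missing from $\mathcal G$. This gives the following special case.

*Theorem 8:* For a regular problem with an interior maximizer, FDA with proportional selection satisfies

$$T(\epsilon)=\frac{nG^*}{2\epsilon}-\frac Nn\ln\frac1\epsilon+O(1).$$

The exact EDA satisfies the same formula with $N=0$.

### C. Discussions

*1) Choice of the Factorization:* If the interactions of $f$ are specified by a graph, any chordal supergraph can serve as $\mathcal G$. In the setting of Theorem 8, one with fewer edges is strictly faster for all sufficiently small $\epsilon$, whether or not the two are nested. The best are thus those of minimum fill-in, which are NP-hard to find [15]. Clique size, which governs the cost of estimation, does not enter the coefficient. The two canonical forms of the four-cycle given in [1] both have $N=1$, so they differ by a bounded number of generations.

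*2) Boundary Maxima:* Consider the univariate marginal distribution algorithm (UMDA), whose graph has no edges, on a positive linear function with nonzero coefficients. Then $\lambda=n$ and $\Lambda=n(n-1)$. Under proportional selection from a uniform start, it gains $(n-1)\ln(1/\epsilon)+O(1)$ generations.

*3) Sign of the Effect:* If $\kappa<0$, as for selection by inverse cost, the ranking is reversed and the exact EDA is asymptotically the fastest. This agrees with the rule from population genetics that recombination helps when epistasis is negative on the logarithmic scale [9], [10]. What Theorem 7 adds is the size of the effect for every junction tree, with arbitrary smooth interactions inside the nodes.

## V. Comparison at Every Generation

In this section, selection is proportional and $p_0$ is factorized. Regularity is not assumed. For the exact EDA, the product of the mean fitnesses telescopes, and we ask when

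$$\prod_{s=0}^tE(s)\ \ge\ \prod_{s=0}^t\bar E(s)=\int_Df^{t+1}p_0\,dx. \tag{31}$$

### A. Graphs Without an Induced Path on Four Vertices

Call $\mathcal G$ *$P_4$-free* if it has no induced path on four vertices. We use Wolk's theorem [16]: a connected graph with no induced path or cycle on four vertices has a vertex adjacent to all the others.

*Lemma 9:* Let $\mathcal G$ be $P_4$-free, let $f>0$ have the form (2), possibly constant, and let $p$ be positive, continuous and factorized. For every convex $\psi:R\to R$,

$$\int\psi(f)\,\mathcal Pp^s\,dx\ge\int\psi(f)\,p^s\,dx.$$

*Proof:* We use induction on $n$. For $n=1$ there is equality. Since $\mathcal G$ is chordal, Wolk's theorem leaves two cases.

**Case A:** A vertex $k$ is adjacent to all the others.

Then $k$ lies in every maximal clique. By (4), $\mathcal P$ keeps the marginal of $x_k$, and acts on the conditional density given $x_k$ as the operator of $\mathcal G-k$. Conditioning on $x_k$ commutes with proportional selection. Apply the induction hypothesis for each $x_k$, and integrate.

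**Case B:** $\mathcal G$ consists of two parts with no edges between them.

Write $f=y_1+y_2$ accordingly. Under $p$, the $y_i$ are independent. Let their means be $\mu_i$, and put $\mu=\mu_1+\mu_2$. The product of the two marginals of $p^s$ is

$$\hat p=\frac{(y_1+\mu_2)(\mu_1+y_2)}{\mu^2}\,p=p^s+\frac{(y_1-\mu_1)(y_2-\mu_2)}{\mu^2}\,p. \tag{32}$$

Let $y_1',y_2'$ be independent copies of $y_1,y_2$. Then $4\mu^2\int\psi(f)(\hat p-p^s)\,dx$ is the expectation of

$$(y_1-y_1')(y_2-y_2')\big[\psi(y_1+y_2)-\psi(y_1'+y_2)-\psi(y_1+y_2')+\psi(y_1'+y_2')\big]$$

which is nonnegative by convexity.

The two factors of $\hat p$ result from proportional selection on the positive functions $y_1+\mu_2$ and $\mu_1+y_2$. The density $\mathcal Pp^s$ is obtained by applying to each factor the operator of its part. Translates of $\psi$ are convex, so by the induction hypothesis neither application decreases the integral of $\psi(f)$. ■

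Identity (32) expresses the familiar negative linkage disequilibrium created by selection on additive fitness [9].

*Theorem 10:* Consider proportional selection.

a) If $\mathcal G$ is $P_4$-free, then (31) holds for all $t$, all positive continuous $f$ of the form (2), and all positive continuous factorized $p_0$.

b) Otherwise, (31) fails for some $t$ and some smooth positive $f$ of the form (2), with $p_0$ uniform.

*Proof:* a) For $k\ge1$, Lemma 9 with $\psi(y)=|y|^k$ gives

$$E(s)\int f^kp_{s+1}\,dx\ge\int f^{k+1}p_s\,dx.$$

Apply this successively with $(s,k)=(t-1,1),(t-2,2),\dots,(0,t)$.

b) Let $1,2,3,4$ be an induced path, and let $0<\delta<1/8$. Let $X_k$ be the indicator that $x_k$ lies in a fixed closed subinterval, of relative length $1/2$ for $k=1,4$ and $\delta$ for $k=2,3$. First consider the step function

$$f=1-\delta(2-X_2-X_3)-\tfrac14(X_1X_2+X_3X_4).$$

Its maximum, 1, is attained exactly on the event $A=\{X=(0,1,1,0)\}$.

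Each clique of $\mathcal G$ meets the path in at most an edge. By the uniqueness property of $\mathcal P$, FDA acts on the four bits as the FDA of the path, and its density stays uniform given these bits. Write $\Pr_t$ for probability at time $t$, and put

$$\alpha_t=\tfrac14\Pr\nolimits_t(X_1=1\mid X_2=1),\qquad\pi_t=\Pr\nolimits_t(X_3=1\mid X_2=1),$$

$$y_t=\pi_t\alpha_t+(1-\pi_t)\delta.$$

The dynamics is symmetric under reversal of the path. On $A$, the conditional mean of $f$ is $1-y_t$ given either outer edge, $1-2\alpha_t$ given the middle edge, and $1-\alpha_t-y_t$ given either separator. Hence

$$\Pr\nolimits_{t+1}(A)=\frac{g_t\Pr_t(A)}{E(t)},\qquad g_t=\frac{(1-y_t)^2(1-2\alpha_t)}{(1-\alpha_t-y_t)^2}. \tag{33}$$

In each generation, the odds of $X_1=1$ given $X_2=1$ are multiplied by $(3/4-y_t)/(1-y_t)\le3/4$. So $\alpha_t\le(3/4)^t/4$, and $|\ln g_t|\le C\alpha_t$ uniformly in $\delta$.

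The odds $\pi_t/(1-\pi_t)$ at most double in each generation, and $\pi_0=\delta$. So $y_t\to0$ as $\delta\to0$, for each fixed $t$. When $y_t=0$, the expression for $g_t$ is at most 1, and it equals $48/49$ at $\alpha_0=1/8$. We can therefore fix $\delta$ so that $\prod_{t\ge0}g_t<1$.

The conditional mean of $f$ given $X_2=X_3=1$ tends to 1. For the other values of $(X_2,X_3)$, it is at most $1-\delta$. Together with $\alpha_t\to0$, this gives $\Pr_t(A)\to1$. By (33),

$$\lim_{t\to\infty}\prod_{s=0}^tE(s)=\Pr\nolimits_0(A)\prod_{s\ge0}g_s<\Pr\nolimits_0(A)=\lim_{t\to\infty}\int f^{t+1}p_0\,dx.$$

So (31) fails at some finite $t$. Now approximate the $X_k$ pointwise by smooth functions of $x_k$ with values in $[0,1]$. Up to time $t$, all the densities are bounded above and away from zero, uniformly in the approximation. By dominated convergence, the strict inequality persists. ■

### B. Discussions

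Two examples show that uniqueness cannot be dropped in Section IV, and that Hölder continuity cannot be weakened to continuity in Theorem 3. Both use $D=[0,1]^3$, the nodes $\{1,2\}$ and $\{1,3\}$, a uniform $p_0$, and

$$f=\chi(x_1)\big[(1-\zeta(x_1))F_0(x_2)+\zeta(x_1)F_1(x_2,x_3)\big],\qquad F_1=1-v(x_2)-v(x_3).$$

Here $F_0$ and $F_1$ have range $[1/2,1]$, and $\min v=0$. The smooth function $\zeta$ increases from 0 on $[0,1/3]$ to 1 on $[2/3,1]$. The smooth positive function $\chi$ attains its maximum 1 once in each outer third, and nowhere in $[1/3,2/3]$.

Given $x_1$ in an outer third, FDA acts as UMDA on $F_0$ or $F_1$. Let $1-e_s$ be the mean of $F_1$ under UMDA at time $s$, and put

$$Z_0(t)=\int F_0^t,\qquad\bar Z_1(t)=\int F_1^t,\qquad Z_1(t)=\prod_{s<t}(1-e_s).$$

Under FDA, the density of $x_1$ is proportional to $\chi^tZ_0$ on the left third and to $\chi^tZ_1$ on the right third. For the exact EDA, $\bar Z_1$ replaces $Z_1$. The middle third has exponentially small mass in both cases.

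By Theorem 10a), $\Theta_t=Z_1(t)/\bar Z_1(t)\ge1$. Moreover,

$$\liminf_{t\to\infty}\Theta_t\ge\prod_{s\ge0}(1+e_s^2/4). \tag{34}$$

Indeed, let $p'_T$ be the UMDA density at time $T$. Theorem 10a), started at time $T$, gives $Z_1(t)\ge\int F_1^{t-T}Z_1(T)p'_T$. By (32), the continuous function $Z_1(T)p'_T/F_1^T$ is at least $\prod_{s<T}(1+e_s^2/4)$ at the maximizers of $F_1$. The density $F_1^t/\bar Z_1(t)$ concentrates there. Letting $t$ and then $T$ tend to infinity proves (34).

*1) With Two Nondegenerate Maxima, FDA Can Be Slower:* Take $F_0=1-x_2/2$ and $v(y)=(y-1/2)^2$. Let $\chi$ have a nondegenerate maximum at $1/6$, and its other maximum at 1, with $\chi'(1)>0$. (The left maximum is nondegenerate in $x_1$ and $x_2$; the function does not depend on $x_3$ there.)

Theorem 7 gives $e_s=1/s+O(s^{-2}\ln s)$. Thus $Z_0$, $Z_1$ and $\bar Z_1$ are each asymptotic to a positive multiple of $1/t$, and $\lim\Theta_t>1$ by (34). The integral of $\chi^t$ is asymptotic to a positive multiple of $t^{-1/2}$ on the left, and of $t^{-1}$ on the right. So the right third has mass $(a+o(1))t^{-1/2}$ under FDA and $(\bar a+o(1))t^{-1/2}$ under the exact EDA, with $a>\bar a>0$.

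For both algorithms, the conditional mean errors on the left and on the right are $3/(2t)$ and $2/t$, up to $O(t^{-2}\ln t)$. Therefore

$$\bar E(t)-E(t)\sim\tfrac12(a-\bar a)\,t^{-3/2}.$$

FDA lags by a number of generations of order $\sqrt t$, although $f$ is smooth and (31) holds.

*2) For Continuous Functions, the Algorithms Can Choose Different Optima:* Let $\chi$ be symmetric about $1/2$, and let $v(y)=(16-\ln y)^{-1/2}$, with $v(0)=0$. At time $s$, UMDA multiplies the density of $x_2$ by at most $(1-v(x_2))/(1-e_s)$. Splitting the next integral at $v=t^{-1/3}$, we obtain

$$Z_1(t)\le\int_0^1(1-v)^t\,dy\le Ce^{-t^{2/3}}.$$

Since $e_s\le1/2$, it follows that $\sum_{s<t}e_s\ge t^{2/3}/2-C$. By the Cauchy–Schwarz inequality, $\sum e_s^2=\infty$. So $\Theta_t\to\infty$ by (34).

Let $\nu$ be the law of $1-F_1$ under the uniform density. It has no atoms, and its support is $[0,1/2]$. The probability measures $\nu_t(dz)\propto(1-z)^t\nu(dz)$ concentrate at 0. For each $k\ge1$, choose $z_k>0$ such that

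$$\nu_t([0,z_k])\le2^{-k}\sqrt{\Theta_t}\quad\text{for all }t\ge0.$$

This is possible because the right side exceeds 1 for all but finitely many $t$. The function $h=1+\sum_k1_{[0,z_k]}$ then satisfies $\int h\,d\nu_t\to\infty$ and $\int h\,d\nu_t\le1+\sqrt{\Theta_t}$.

Let $1-F_0$ be the quantile function of the probability measure proportional to $h\nu$. It is continuous because the support is an interval. We have $Z_0/\bar Z_1=\int h\,d\nu_t\big/\int h\,d\nu$, and hence

$$Z_0/\bar Z_1\to\infty,\qquad Z_0/Z_1\to0.$$

FDA concentrates in the right third. The exact EDA concentrates in the left third, and does so from every positive continuous initial density. Thus (13) fails.

## VI. Conclusion

We have studied how the factorization affects the speed of FDA with an infinite population. For Hölder continuous functions and a fixed smooth selection weight, it changes the error by at most a constant factor. For regular problems, it leaves the leading term unchanged and determines the second term through the edges missing from the model graph. Under proportional selection, every missing edge then helps. In the cumulative sense of (31), an advantage is guaranteed at every generation exactly for the $P_4$-free graphs.

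The constants in Theorems 3, 7 and 8 depend on the problem, and we have not bounded the time needed to enter the asymptotic regime. It also remains to determine how large a finite population must be for the gain to be visible, and whether factorizations can be ranked in a similar way under truncation or tournament selection.
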